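# Variance Reduction in Low-Rank Memory: A $T^{-2/3}$ Zeroth-Order Rate for Smooth Losses with Approximately Low-Rank Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

LOZO+ (Fang et al., 2026) is a low-rank zeroth-order (ZO) method whose bound on the squared gradient norm decays as $T^{-1/2}$ in the number $T$ of function evaluations. Variance reduction gives $T^{-2/3}$ under the same assumptions, but standard implementations store a dense gradient estimate. We obtain the faster rate in low-rank memory.

Consider an $m\times n$ weight matrix with $m\le n$, $L$-smooth sample losses, gradient variance $\sigma^2$ and initial gap $\Delta$. Suppose the top $r$ singular directions of the gradient carry a constant fraction of its squared norm. Our method, SkipZO, finds an $\varepsilon$-stationary point with $O(rnL\Delta\sigma/\varepsilon^3)$ expected evaluations when $\varepsilon\le\min\{\sigma,L\Delta/\sigma\}$. Besides the weights, it stores $\tilde O(rn)$ scalars and random seeds in expectation. A variant replaces $\sigma$, up to logarithms, by the largest noise level in a rank-$r$ subspace.

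For small $\varepsilon$ and $rn$ above an explicit threshold, we prove that $\Omega(rnL\Delta\sigma/\varepsilon^3)$ evaluations are necessary, even with unlimited memory and sample reuse.

## 1. Introduction

ZO methods fine-tune large language models (LLMs) with forward passes alone, so they need little more memory than inference (Malladi et al., 2023). LOZO (Chen et al., 2024) uses low-rank perturbations to reflect the structure of LLM gradients. LOZO+ (Fang et al., 2026) additionally keeps the basis directions that have reduced the loss.

After tuning the step size, the main theorem of Fang et al. (their Theorem 5.4) gives a weighted mean squared gradient norm of at most $\varepsilon^2$ within
$$O\Big(rnL\Delta\Big(\frac1{\rho^2\varepsilon^2}+\frac{\sigma^2}{\rho^4\varepsilon^4}\Big)\Big)\tag{1}$$
evaluations. Here $\rho$ measures the alignment between the gradients and the subspaces that the algorithm selects.

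This bound has two limitations. First, it does not ensure that $\rho$ is large, even when the gradient has rank one. Second, it assumes that every sample loss is smooth, which is enough for $\varepsilon^{-3}$ complexity through variance reduction (Fang et al., 2018; Ji et al., 2019). Those methods, however, pay a factor $mn$ in evaluations and store $mn$ additional numbers.

We address both limitations. Our contributions are as follows.

- **A faster rate in low-rank memory.** Under the three assumptions of LOZO+, SkipZO has a guarantee governed by the alignment of the *best* rank-$r$ subspace at each iterate. When that alignment is bounded below by a constant, the rate is $T^{-2/3}$ and the extra memory is $\tilde O(rn)$ (Theorem 5.4 and Corollary 5.6).
- **A smaller noise term.** A variant depends on the noise in a rank-$r$ subspace instead of the total noise. For constant alignment, square matrices and isotropic noise, its leading term is $\tilde O(r^{3/2}n^{1/2}L\Delta\sigma/\varepsilon^3)$.
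- **A matching lower bound.** For constant alignment, the bound $rnL\Delta\sigma/\varepsilon^3$ is optimal up to a constant in the high-dimensional, noise-dominated range of Theorem 5.8.

The table compares leading terms for small $\varepsilon$, omitting the factor $L\Delta$.

| Method | Evaluations | Extra memory | Alignment assumed |
|---|---|---|---|
| ZO-SGD, MeZO | $mn\sigma^2/\varepsilon^4$ | one seed and $O(1)$ scalars | none |
| ZO-SPIDER | $mn\sigma/\varepsilon^3$ | $O(mn)$ | none |
| LOZO+ | $rn\sigma^2/\varepsilon^4$ | $O(rn)$ | constant, for the selected subspace |
| SkipZO | $rn\sigma/\varepsilon^3$ | $\tilde O(rn)$ | constant, for the best subspace |

## 2. Related Work

**Low-rank Zeroth-order Optimization.** Recent methods learn the perturbation subspace (Tong & Chen, 2026) or orthogonalize subspace estimates (Lang et al., 2026). The closest guarantee we know is due to Allen et al. (2026), who use matrix sensing to reach stationarity with $O(rnL\Delta/\varepsilon^2)$ directional derivatives. Their oracle is noiseless, and the gradient must have only an $O(r/m)$ fraction of its squared norm outside the top $r$ directions.

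Our subspace routine is a perturbed noisy power method (Hardt & Price, 2014). Huang et al. (2021) ran that method on ZO estimates and showed that adaptivity improves the dimension dependence of low-rank bandits. A logarithmic overlap potential for a single vector appears in Ene & Nguyen (2026). We use a volume version.

**Variance Reduction and Sketching.** Recursive gradient differences come from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018), nested reference points from Zhou et al. (2018), and random refreshes from methods such as PAGE (Li et al., 2021). MeZO-SVRG (Gautam et al., 2024) applies variance reduction to LLMs using additional model-sized arrays.

We also borrow from adversarially robust streaming, where sketches are kept hidden until use (Ben-Eliezer et al., 2020) and differences are estimated at several scales (Woodruff & Zhou, 2021). Our schedule is a skip list (Pugh, 1990).

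**Lower Bounds.** Arjevani et al. (2023) prove a first-order $\varepsilon^{-3}$ bound under mean-squared smoothness. Xia & Yuan (2026) prove a ZO bound of order $d\varepsilon^{-4}$ in dimension $d$ for Lipschitz samples with a smooth mean. Theorem 5.8 treats samples that are all $L$-smooth. Its proof adopts Xia and Yuan's separation of hidden progress variables from a shared, gated workspace, and the soft projection of Carmon et al. (2020).

## 3. Preliminaries

### 3.1. Zeroth-order Access and Memory

We minimize $F(W)=\mathbb E_\xi F(W;\xi)$ over $W\in\mathbb R^{m\times n}$. Transposing if necessary, we take $m\le n$. A *probe* with perturbation size $\mu$ is
$$\partial(W,Z;\xi)=\frac{F(W+\mu Z;\xi)-F(W-\mu Z;\xi)}{2\mu}.$$
If $F(\cdot;\xi)$ is $L$-smooth, then
$$|\partial(W,Z;\xi)-\langle\nabla F(W;\xi),Z\rangle|\le \tfrac12L\mu\|Z\|_F^2.\tag{2}$$

We follow the conventions of MeZO. Arithmetic is exact, and weights are perturbed in place. Independent Gaussian matrices can be regenerated entry by entry from a seed. *Extra memory* counts the scalars and seeds stored besides $W$.

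### 3.2. Dominant Subspaces

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of $A$. Define the norm
$$\|A\|_{(r)}=\Big(\sum_{i\le r}s_i(A)^2\Big)^{1/2}=\max_{U^\top U=I_r}\|U^\top A\|_F.$$
Thus $\|G\|_{(r)}/\|G\|_F$ is the largest alignment any rank-$r$ subspace has with $G$.

For $\Xi=\nabla F(W;\xi)-\nabla F(W)$, let $\sigma_r^2$ be the supremum of $\mathbb E\|U^\top\Xi\|_F^2$ and $\mathbb E\|\Xi V\|_F^2$ over all $W$ and all $U,V$ with $r$ orthonormal columns. It never exceeds the total variance bound $\sigma^2$. For isotropic noise, meaning uncorrelated entries of variance $\sigma^2/(mn)$, it equals $r\sigma^2/m$.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

## 4. Methods

### 4.1. From Dense Estimates to Hidden Sketches

**Why Direct Compression Is Difficult.** Returning to an old iterate requires all the intervening updates. Truncating a running gradient estimate at every step accumulates bias. A fixed linear sketch avoids both problems, but once it guides the updates, later gradients depend on its randomness.

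**Toward Hidden Sketches.** A *sketch* consists of scalars $y_1,\dots,y_N$ and a seed for standard Gaussian matrices $Z_1,\dots,Z_N$. It represents $N^{-1}\sum_i y_iZ_i$.

We accumulate gradient differences in *open* sketches, which do not influence the iterates. At a checkpoint, one sketch is closed and becomes usable. Its error depends on the gradient norms at the ends of its interval. Random checkpoint times let us charge those norms to the average along the trajectory.

The inputs are a rank $1\le r<m$, a tolerance $\gamma\in(0,1]$, an integer depth $\ell\ge1$, a step count $K$, and $\mu>0$. For a sufficiently large absolute constant $C_0$, set
$$D=rn,\quad q=2^\ell,\quad N=\Big\lceil \frac{C_0D\ell^2}{\gamma}\Big\rceil,\quad \Gamma=\Big\lceil \frac{C_0\ell}{\gamma}\Big\rceil,\quad H=\Big\lceil20\log\frac{40^3n}{r}\Big\rceil,$$
$$a_h=\min\{(\ell-h)^2,\ell\},\quad c_h=\Big\lceil \frac{C_0D2^ha_h^2}{N}\Big\rceil\quad(0\le h<\ell),\qquad B_h=\frac{q^2}{(\ell+1-h)^2}\quad(0\le h\le\ell).$$

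### 4.2. Greedy Subspace Selection

The first routine finds a subspace that captures a constant share of $\|A\|_{(r)}^2$. Let $p=r+1$. Write $A_i=A$ for even $i$ and $A_i=A^\top$ for odd $i$. The operation $\operatorname{orth}(Y)$ returns $p$ orthonormal columns whose span contains the columns of $Y$.

**Algorithm 1: Select$(A)$**

1. Draw $\tau$ uniformly from $\{0,\dots,H-1\}$. Take any orthonormal $\tilde X_0\in\mathbb R^{n\times p}$.
2. For $i=0,1,\dots$:
   - Set $X_i=\operatorname{orth}(\tilde X_i+Z/(40\sqrt n))$ with a fresh standard Gaussian $Z$.
   - If $i=\tau$, return $X_i$. It is a *right* basis for even $i$ and a *left* basis for odd $i$.
   - Compute or estimate $Y_i\approx A_iX_i$, and set $\tilde X_{i+1}=\operatorname{orth}(Y_i)$.

An *anchor* estimates the gradient from scratch. A *plain* anchor sketches it directly. A *filtered* anchor first collects dominant directions greedily, so that its probes exclude the noise outside them.

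**Algorithm 2: Anchor$(W,B)$**

1. Initialize orthogonal projectors $P=0$ on $\mathbb R^m$ and $P'=0$ on $\mathbb R^n$, stored through bases.
2. For a filtered anchor, set $\nu=\lceil C_0D+DB/(\Gamma H)\rceil$ and repeat the following $\Gamma$ times.
   - Run Select on $R=(I-P)\nabla F(W)(I-P')$. Estimate $RX$ by averaging $\nu$ independent copies of $\partial(W,(I-P)VX^\top(I-P');\xi)\,V$, with $V$ standard Gaussian. For $R^\top X$, use $XV^\top$ in place of $VX^\top$.
   - Add the returned basis to the range of $P$ if it is a left basis, and to that of $P'$ otherwise.
3. Let $\Pi$ be the identity for a plain anchor, and $\Pi Z=Z-(I-P)Z(I-P')$ for a filtered one.
4. Return a fresh sketch in which each $y_i$ averages $\partial(W,\Pi Z_i;\xi)$ over $\lceil DB/N\rceil$ fresh samples.

### 4.3. Design of SkipZO

SkipZO keeps a stack of closed sketches and at most one open sketch for each level $0,\dots,\ell-1$. Initially there are no sketches.

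**Algorithm 3: SkipZO.** For $t=0,\dots,K-1$:

1. Draw an independent level $h_t\in\{0,\dots,\ell\}$ with $\Pr(h_t\ge h)=2^{-h}$.
2. If $h_t=\ell$, empty the stack. Otherwise, remove all entries of level below $h_t$.
3. If the stack is empty, push Anchor$(W_t,B_{h_t})$. Otherwise, close and push the open sketch of level $h_t$. The new entry has level $h_t$.
4. For each $h\le\min\{h_t,\ell-1\}$, start a new open sketch with a fresh seed and zero scalars, discarding any old open sketch of that level.
5. Let $\hat G_t$ be the sum of the matrices represented on the stack. Run Select$(\hat G_t)$ with exact products. Set $M_t=\hat G_tXX^\top$ for a right basis $X$, and $M_t=XX^\top\hat G_t$ for a left basis.
6. Set $W_{t+1}=W_t-M_t/(2L)$.
7. For each open sketch, of level $h$, and each $i\le N$, add to $y_i$ the average of $\partial(W_{t+1},Z_i;\xi)-\partial(W_t,Z_i;\xi)$ over $c_h$ fresh samples.

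The matrix $\hat G_t$ is never formed. Products with it use the seeds and require no loss evaluations. The update $M_t$ is stored in factored form, so Step 7 can move between $W_t$ and $W_{t+1}$ in place. Each sample is evaluated at most four times.

## 5. Convergence Analysis

We use the three assumptions of Fang et al. (2026).

**Assumption 5.1 (Smoothness).** Every $F(\cdot;\xi)$ has an $L$-Lipschitz gradient in the Frobenius norm.

**Assumption 5.2 (Variance).** For every $W$, $\mathbb E\nabla F(W;\xi)=\nabla F(W)$ and $\mathbb E\|\nabla F(W;\xi)-\nabla F(W)\|_F^2\le\sigma^2$.

**Assumption 5.3 (Initial gap).** $F(W_0)-\min F\le\Delta$.

Write $G_t=\nabla F(W_t)$ and $\beta=KL\mu(mn)^2$. Define
$$(\bar\sigma^2,\ell')=\begin{cases}(\sigma^2,\ \ell)&\text{for plain anchors},\\(\Gamma H\sigma_r^2,\ \ell+H)&\text{for filtered anchors}.\end{cases}$$
The next theorem and its corollary are proved in Appendix A.

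**Theorem 5.4.** Under Assumptions 5.1–5.3, SkipZO with $K\ge q$ satisfies
$$\frac1K\sum_{t<K}\mathbb E\big[\|G_t\|_{(r)}^2-\gamma\|G_t\|_F^2\big]\le C\Big(\frac{L\Delta}K+\frac{\bar\sigma^2}{q^2}+\ell^2\beta^2\Big).\tag{3}$$
Its expected number of evaluations is $O(Krn(q+\ell^2\ell'/\gamma))$. Its expected peak extra memory is $O(\gamma^{-1}rn\,\ell^2\log K)$.

**Remark 5.5 (The role of alignment).** The left side of (3) equals $(\rho_*^2-\gamma)K^{-1}\sum_t\mathbb E\|G_t\|_F^2$, where
$$\rho_*^2=\frac{\sum_t\mathbb E\|G_t\|_{(r)}^2}{\sum_t\mathbb E\|G_t\|_F^2}.$$
This quantity depends only on the spectra of the gradients along the run. No spectral gap is needed, and the dominant subspace may change at every step.

**Corollary 5.6.** Let $\varepsilon>0$ and $\rho\in(0,1]$. In addition to Assumptions 5.1–5.3, suppose that
$$\|\nabla F(W)\|_{(r)}\ge\rho\|\nabla F(W)\|_F\quad\text{whenever }\|\nabla F(W)\|_F>\varepsilon/2.\tag{4}$$
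For a sufficiently small absolute constant $c$, take $\gamma=\rho^2/2$, the least $\ell\ge1$ with $\bar\sigma/2^\ell\le c\rho\varepsilon$, $K=q+\lceil L\Delta/(c\rho\varepsilon)^2\rceil$, and $\mu$ such that $\ell\beta\le c\rho\varepsilon$.

Then a uniformly chosen $\hat W\in\{W_0,\dots,W_{K-1}\}$ satisfies $\mathbb E\|\nabla F(\hat W)\|_F^2\le\varepsilon^2$. The expected peak extra memory is $O(\rho^{-2}rn\log^3K)$, and the expected number of evaluations is
$$T=O\Big(rn\Big(\frac{L\Delta}{\rho^2\varepsilon^2}+q\Big)\Big(q+\frac{\ell^2\ell'}{\rho^2}\Big)\Big),\qquad q=O\Big(1+\frac{\bar\sigma}{\rho\varepsilon}\Big).\tag{5}$$
In particular, for constant $\rho$ and $\varepsilon^2\le L\Delta$, plain anchors give
$$T=O\Big(rn\Big(\frac{L\Delta\sigma}{\varepsilon^3}+\frac{L\Delta+\sigma^2}{\varepsilon^2}\Big)\Big).\tag{6}$$
Filtered anchors give (6) with $\sigma_r$ in place of $\sigma$, up to logarithmic factors.

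**Remark 5.7 (Comparison with LOZO+).** With plain anchors, the leading term of (5) is $rnL\Delta\sigma/(\rho\varepsilon)^3$. Even if LOZO+ achieved the alignment $\rho$ of (4), the leading term of (1) would be larger by a factor $\sigma/(\rho\varepsilon)$. The gain concerns the noise-dominated regime, since the noiseless term of (5) depends on $\rho$ less favorably than that of (1). Condition (4) always holds with $\rho^2=r/m$, but at that value there is no memory saving.

For the lower bound, an algorithm faces hidden i.i.d. samples $\xi^{(1)},\xi^{(2)},\dots$. Each evaluation returns $F(W;\xi^{(a)})$ for an adaptively chosen point $W$ and index $a$. The proof is in Appendix B.

**Theorem 5.8.** There are absolute constants $c,C>0$ with the following property. Let $1\le r\le m\le n$ and suppose
$$\varepsilon\le c\min\Big\{\sigma,\frac{L\Delta}{\sigma}\Big\},\qquad rn\ge C\,\frac{L\Delta}{\varepsilon\sigma}\log\frac{rn\sigma}{\varepsilon}.$$
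Consider the instances that satisfy Assumptions 5.1–5.3 and whose gradients have rank at most $r$ everywhere. Suppose a randomized algorithm uses at most $T$ expected evaluations and achieves $\mathbb E\|\nabla F(\hat W)\|_F^2\le\varepsilon^2$ on every such instance. Then
$$T\ge c\,rn\,L\Delta\sigma/\varepsilon^3.$$

These instances satisfy (4) with $\rho=1$, and the first term of (6) dominates in this range. For $r<m$, the upper and lower bounds therefore match up to a constant.

## 6. Conclusion

When a few singular directions carry a constant share of the gradient, ZO variance reduction needs neither a dense gradient estimate nor a second copy of the weights. Under the assumptions of LOZO+, this improves the rate from $T^{-1/2}$ to $T^{-2/3}$, which is optimal in the range of Theorem 5.8.

We report no experiments. The constants and the perturbation size are conservative, and the parameter choices use $L$, $\Delta$, $\rho$ and the noise level.

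## A. Convergence Analysis

Until $C_0$ is fixed in the proof of Theorem 5.4, the constants $C$ in error bounds do not depend on it. A standard Gaussian matrix with both dimensions at most $n$ satisfies $\mathbb E\|Z\|_{\rm op}\le2\sqrt n$ and $\mathbb E\|Z\|_{\rm op}^2\le5n$. If it has at most $mn$ entries, then $\mathbb E\|Z\|_F^6\le15(mn)^3$.

**Lemma A.1.** Let $A_1,\dots,A_N$ be i.i.d. matrices with mean $A$ and $\mathbb E\|A_i\|_F^2\le S^2$, independent of the Gaussian matrices $Z_i$. If $|y_i-\langle A_i,Z_i\rangle|\le KL\mu\|Z_i\|_F^2$, then
$$\mathbb E\Big\|\frac1N\sum_iy_iZ_i-A\Big\|_{(r)}^2\le C\Big(\frac{DS^2}N+\beta^2\Big).$$

*Proof.* Let $u_i=A_i/\|A_i\|_F$, or any unit matrix if $A_i=0$. Put $g_i=\langle u_i,Z_i\rangle$, draw fresh standard normals $g_i'$, and set $Z_i'=Z_i+(g_i'-g_i)u_i$. Given the $A_i$, the matrices $Z_i'$ are standard Gaussian and independent of the $g_i$. Moreover,
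$$\langle A_i,Z_i\rangle Z_i=\|A_i\|_Fg_iZ_i'+(g_i^2-g_ig_i')A_i.$$

Given all $(A_i,g_i)$, the average of the first terms is $\omega$ times a standard Gaussian matrix, where $\mathbb E\omega^2\le S^2/N$. Since $\|\cdot\|_{(r)}^2\le r\|\cdot\|_{\rm op}^2$, its mean squared norm is at most $5DS^2/N$.

The second terms are i.i.d. with mean $A$ and second moment at most $4S^2$. Their average has mean squared Frobenius error at most $4S^2/N$.

The probe errors contribute a matrix of Frobenius norm at most $N^{-1}\sum_iKL\mu\|Z_i\|_F^3$, whose second moment is at most $15\beta^2$. ∎

**Lemma A.2.** Suppose the products in Algorithm 1 are $Y_i=A_iX_i+E_i$, where $\mathbb E\|E_i^\top v\|^2\le\zeta^2$ for every $i$ and every fixed unit vector $v$. Then
$$\mathbb E\|A_\tau X_\tau\|_F^2\ge\tfrac12\|A\|_{(r)}^2-Cn\zeta^2.$$

*Proof.* For the analysis, run all $H$ rounds independently of $\tau$. We may assume $\zeta>0$, since the case $\zeta=0$ follows by letting $\zeta\downarrow0$. Set
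$$\alpha=1/40,\qquad \kappa=\alpha/\sqrt n,\qquad b^2=\alpha r\kappa^2,\qquad\theta=\zeta/(\alpha b).$$

Fix $j\le\min\{r,\operatorname{rank}A\}$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$ hold the top singular values of $A$. Choose corresponding right singular vectors $Q_i$ of $A_i$ so that $Q_{i+1}^\top A_i=\Lambda Q_i^\top$. For $M\in\mathbb R^{j\times p}$, define
$$v(M)=\sum_{a\le j}\log s_a(M),\qquad v_b(M)=\sum_{a\le j}\log\max\{s_a(M),b\}.$$
The potential $\Phi_i=\mathbb E\,v_b(Q_i^\top\tilde X_i)$ lies in $[j\log b,0]$.

*The Gaussian perturbation.* We claim that, for every fixed $M$,
$$\mathbb E\,v(M+\kappa Z)\ge v_b(M)-\alpha j.\tag{7}$$
By rotation invariance, take $M$ diagonal. The function $v$ is the log-volume of the rows. With the other rows fixed, it is a constant plus the log-norm of the projection of one row onto a space of dimension $p-j+1\ge2$.

The log-norm is subharmonic in such a space, so deleting a row's Gaussian part cannot increase the expectation. Neither can deleting its deterministic part, because shifting a centered Gaussian increases its norm stochastically.

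Delete the Gaussian part from the $k$ rows with $s_a(M)\ge b$, and the deterministic part from the rest. Gram–Schmidt then gives
$$\mathbb E\,v(M+\kappa Z)\ge\sum_{a\le k}\log s_a(M)+\tfrac12\sum_{k<a\le j}\mathbb E\log(\kappa^2\chi^2_{r-a+2}).$$
The digamma function is at least $\log(x-\frac12)$ at $x>\frac12$, so $\mathbb E\log\chi^2_{u+1}\ge\log u$. Hence row $a$ falls short of its term in $v_b(M)$ by at most $\frac12\log^+(\alpha r/(r-a+1))$. These bounds increase with $a$, and $\sum_{u=1}^r\log^+(\alpha r/u)\le\alpha r$. The first $j$ therefore sum to at most $\alpha j$, which proves (7).

Write $\tilde X_i+\kappa Z=X_iR$. Then $\|R\|_{\rm op}\le1+\kappa\|Z\|_{\rm op}$, so $\mathbb E\log\|R\|_{\rm op}\le2\alpha$. Together with (7), this gives
$$\mathbb E\,v(Q_i^\top X_i)\ge\Phi_i-3\alpha j.\tag{8}$$

*The multiplication.* Put $S_i=(Y_i^\top Y_i+\theta^2I)^{1/2}$. The matrix $Y_iS_i^{-1}$ equals $\tilde X_{i+1}$ times a contraction. By Mirsky's inequality, $v_b$ is $(\sqrt j/b)$-Lipschitz in the Frobenius norm. Thus
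$$v_b(Q_{i+1}^\top\tilde X_{i+1})\ge v_b(Q_{i+1}^\top Y_iS_i^{-1})\ge v(\Lambda Q_i^\top X_iS_i^{-1})-\frac{\sqrt j}{b\theta}\|Q_{i+1}^\top E_i\|_F.$$
The last term has expectation at most $\alpha j$. Horn's product inequality gives $v(MS_i^{-1})\ge v(M)-\sum_{a\le j}\log s_a(S_i)$. Using (8), we obtain
$$\Phi_{i+1}\ge\Phi_i+\sum_{a\le j}\big(\log\lambda_a-\mathbb E\log s_a(S_i)\big)-4\alpha j.$$

*Averaging.* Since $H\ge\alpha^{-1}\log(1/b)$, summing over $i$ yields
$$\sum_{a\le j}\mathbb E\log s_a(S_\tau)\ge\sum_{a\le j}(\log\lambda_a-5\alpha).$$
This holds for every admissible $j$, so it is a weak majorization. Apply the increasing convex function $e^{2x}$ and then Jensen's inequality:
$$\mathbb E\|Y_\tau\|_F^2+r\theta^2\ge e^{-10\alpha}\|A\|_{(r)}^2\ge\tfrac34\|A\|_{(r)}^2.$$
To finish, use $\|Y_\tau\|_F^2\le\frac32\|A_\tau X_\tau\|_F^2+3\|E_\tau\|_F^2$, $\mathbb E\|E_\tau\|_F^2\le n\zeta^2$, and $r\theta^2=\alpha^{-5}n\zeta^2$. ∎

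**Lemma A.3.** Let $G=\nabla F(W)$. For $C_0$ large enough, the matrix $\hat A$ represented by Anchor$(W,B)$ satisfies
$$\mathbb E\|\hat A-G\|_{(r)}^2\le C\Big(\frac{\gamma}{C_0\ell}\|G\|_F^2+\frac{\bar\sigma^2}B+\beta^2\Big).$$
The routine uses $O(N)$ memory. It makes $O(N+DB)$ evaluations if plain and $O(HN+DB)$ if filtered.

*Proof.* The map $\Pi$ is an orthogonal projection on matrix space. Given $\Pi$, inequality (2) and Lemma A.1 yield
$$\mathbb E\|\hat A-\Pi G\|_{(r)}^2\le C\Big(\frac DN\|G\|_F^2+\frac{\mathbb E\|\Pi\Xi\|_F^2}{B}+\beta^2\Big).\tag{9}$$
Since $D/N\le\gamma/(C_0\ell^2)$, this proves the error bound for plain anchors.

In a filtered anchor, each repetition adds at most $p\le2r$ directions. Hence
$$\mathbb E\|\Pi\Xi\|_F^2\le\mathbb E\|P\Xi\|_F^2+\mathbb E\|\Xi P'\|_F^2\le2\Gamma\sigma_r^2.$$

It remains to bound $G-\Pi G$. Condition on the residual $R$ at the start of a repetition. Apart from probe error, each summand estimating $RX$ is $\langle g,V\rangle V$, where $g=(I-P)\nabla F(W;\xi)(I-P')X$. Given $X$, this summand has mean $RX$, and $\mathbb E\|g\|_F^2\le2\|R\|_{(r)}^2+2\sigma_r^2$.

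For any fixed unit matrix $O$, Gaussian moments give $\mathbb E\langle g,V\rangle^2\langle O,V\rangle^2\le3\mathbb E\|g\|_F^2$. Sum this over $O=ve_a^\top$ for $a\le p$, and include the error (2). The transposed products are treated in the same way. Thus Lemma A.2 applies with
$$n\zeta^2\le CD(\|R\|_{(r)}^2+\sigma_r^2)/\nu+C\beta^2.$$

Adding the returned basis reduces $\|R\|_F^2$ by at least the energy it captures. Because $\nu\ge C_0D$, the expected reduction is at least $\frac14\|R\|_{(r)}^2-CD\sigma_r^2/\nu-C\beta^2$. The singular values of the residual never increase. Summing over the $\Gamma$ repetitions therefore gives
$$\mathbb E\|G-\Pi G\|_{(r)}^2\le4\|G\|_F^2/\Gamma+C\Gamma H\sigma_r^2/B+C\beta^2.$$
Combining this with (9) proves the error bound.

Step 2 uses at most $\Gamma H\nu$ probes, and Step 4 uses at most $N+DB$. The bases and the factors of $\Pi Z_i$ occupy $O(\Gamma D)=O(N)$ scalars. ∎

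Define
$$\mathsf G=\sum_{t<K}\mathbb E\|G_t\|_F^2,\qquad\mathsf M=\sum_{t<K}\mathbb E\|M_t\|_F^2,\qquad\mathsf E=\sum_{t<K}\mathbb E\|\hat G_t-G_t\|_{(r)}^2.$$

**Lemma A.4.** If $K\ge q$, these sums are finite and
$$\mathsf E\le\frac C{C_0}(\gamma\mathsf G+\mathsf M)+CK\Big(\frac{\bar\sigma^2}{q^2}+\ell^2\beta^2\Big).$$

*Proof.* An anchor pushed at time $t$ has target $G_t$. Call every other entry a *difference*.

Suppose a difference of level $h$ is pushed at time $t$. It was opened at the last time $s<t$ with $h_s\ge h$. The entry pushed at time $s$ lies directly beneath it. Give the difference the target $G_t-G_s$.

The targets on the stack then telescope to the current gradient. If $e_t$ denotes the error of the entry pushed at time $t$, the error of the current gradient estimate is the sum of the errors on the stack.

*One difference.* Condition on the levels. The seed and samples of a sketch closed at time $t$ play no part in computing $W_0,\dots,W_t$. We may therefore also condition on this path and apply Lemma A.1. Here $A_i$ is the sum, over $s\le u<t$, of the averages of $\nabla F(W_{u+1};\xi)-\nabla F(W_u;\xi)$ used for $y_i$.

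Each sampled difference has Frobenius norm at most $\|M_u\|_F/2$, and the samples are independent. Thus
$$\mathbb E\big[\|e_t\|_{(r)}^2\mid\text{levels},W_0,\dots,W_t\big]\le\frac{CD}N\Big(\|G_s\|_F^2+\|G_t\|_F^2+\frac1{c_h}\sum_{u=s}^{t-1}\|M_u\|_F^2\Big)+C\beta^2.\tag{10}$$
Finiteness follows by induction on $t$ from (10), Lemma A.3 and $\|M_t\|_F^2\le2\|\hat G_t\|_{(r)}^2$.

*Weighting the stack.* Give the anchor weight $1$. Give the $j$-th most recent difference of level $h$ weight $a_hj^2$. Since $\sum_h1/a_h\le3$, the reciprocals of all weights sum to at most $7$. By Cauchy–Schwarz,
$$\mathsf E\le7\sum_{t<K}\mathbb E\big[\Omega_t\|e_t\|_{(r)}^2\big],$$
where $\Omega_t$ is the total weight of entry $t$ over its lifetime. We extend the level sequence beyond $K$, which only increases $\Omega_t$.

Given $h_t$ and the type of entry, $\Omega_t$ depends only on later levels. Those levels are independent of everything generated up to time $t$.

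Consider a difference of level $h$. Levels at least $h$ recur with mean spacing $2^h$. Each recurrence either removes the entry or increases its position $j$ by one, each with probability $1/2$. Its expected total weight is therefore
$$a_h2^h\sum_{j\ge1}j^22^{1-j}=12a_h2^h.$$
An anchor of level $h$ has expected total weight at most $2^{h+1}$.

*Summing the differences.* The intervals $[s,t)$ of level-$h$ differences are disjoint, and both endpoints have level at least $h$. Since $h_t$ is independent of $G_t$,
$$\sum_{t<K}\mathbb E\big[\mathbf 1\{h_t\ge h\}\|G_t\|_F^2\big]=2^{-h}\mathsf G.\tag{11}$$
By (10) and (11), the differences contribute at most
$$C\sum_{h<\ell}a_h\Big(\frac DN\mathsf G+\frac{D2^h}{Nc_h}\mathsf M+K\beta^2\Big)\le\frac C{C_0}(\gamma\mathsf G+\mathsf M)+CK\ell^2\beta^2.$$
Here we used $\sum_ha_h\le\ell^2$, $Nc_h\ge C_0D2^ha_h^2$ and $\sum_h1/a_h\le3$.

*Summing the anchors.* By (11), the first and third terms of Lemma A.3 contribute at most $C\gamma\mathsf G/C_0+CK\ell\beta^2$ over all $\ell+1$ levels.

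There are $K/q$ anchors of level $\ell$ in expectation. There is at most one anchor of each level $h<\ell$, because such an anchor requires all earlier levels to be below $h$. The noise term therefore contributes at most
$$C\bar\sigma^2\Big(\frac K{q^2}+\sum_{h<\ell}\frac{2^h}{B_h}\Big)\le C\bar\sigma^2\frac{K+q}{q^2}\le\frac{CK\bar\sigma^2}{q^2}.\qquad∎$$

**Proof of Theorem 5.4.** The update has rank at most $2r$ and satisfies $\langle\hat G_t,M_t\rangle=\|M_t\|_F^2$. Hence
$$\langle G_t,M_t\rangle\ge\|M_t\|_F^2-\sqrt2\|\hat G_t-G_t\|_{(r)}\|M_t\|_F\ge\tfrac34\|M_t\|_F^2-2\|\hat G_t-G_t\|_{(r)}^2.$$
Smoothness gives
$$F(W_{t+1})\le F(W_t)-\frac1{4L}\|M_t\|_F^2+\frac1L\|\hat G_t-G_t\|_{(r)}^2.$$
Summing yields $\mathsf M\le4L\Delta+4\mathsf E$.

Fix $C_0$ so that Lemma A.4 reads
$$\mathsf E\le\mathsf M/8+\mathsf R,\qquad\mathsf R=\gamma\mathsf G/36+CK(\bar\sigma^2/q^2+\ell^2\beta^2).$$
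Then $\mathsf M\le8L\Delta+8\mathsf R$ and $\mathsf E\le L\Delta+2\mathsf R$. Lemma A.2 with $\zeta=0$ gives $\mathbb E\|\hat G_t\|_{(r)}^2\le2\mathbb E\|M_t\|_F^2$. Therefore
$$\sum_{t<K}\mathbb E\|G_t\|_{(r)}^2\le4\mathsf M+2\mathsf E\le34L\Delta+36\mathsf R,$$
which proves (3).

*Evaluations.* Step 7 costs at most $4\sum_hNc_h=O(\ell N+Dq)$ per iteration, since $\sum_{h<\ell}2^h(\ell-h)^4=O(q)$. There are at most $K$ anchors, and their budgets have expected sum at most $Kq+q^2\le2Kq$. Lemma A.3 now gives the stated count.

*Memory.* Read the levels backwards from time $t$. The stack consists of the successive weak records, stopping at level $\ell$ or at time $0$. Below level $\ell$, each next record is strict with probability $1/2$.

The stack height minus one is therefore dominated by the number $Y$ of fair coin tosses needed for $\ell$ heads. Since $\mathbb E(4/3)^Y=2^\ell$, Jensen's inequality bounds the expected maximum height by $1+\log_{4/3}(K2^\ell)=O(\log K)$. Each stack entry, each of the at most $\ell$ open sketches, and the working space use $O(N)$ memory. ∎

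**Proof of Corollary 5.6.** Condition (4) implies $\|G_t\|_{(r)}^2\ge\rho^2\|G_t\|_F^2-\rho^2\varepsilon^2/4$. For small $c$, the right side of (3) is at most $\rho^2\varepsilon^2/4$. With $\gamma=\rho^2/2$, this proves the accuracy claim.

The quantity $\bar\sigma$ is nondecreasing in $\ell$, so minimality of $\ell$ gives the bound on $q$. The resource bounds follow from Theorem 5.4. For (6), use $\ell^3=O(q)$. For filtered anchors and constant $\rho$, use $\bar\sigma^2=O(\ell H\sigma_r^2)$. ∎

## B. The Lower Bound

The hard objective depends only on the first $r$ rows of $W$, so its gradient has rank at most $r$. We take $W_0=0$.

For an integer $J$ chosen below, let $d=\lceil D/2\rceil$ and $k=\lfloor D/(2J)\rfloor$. Among the $D=rn$ available coordinates, select disjoint blocks $y\in\mathbb R^d$ and $w_1,\dots,w_J\in\mathbb R^k$. Given unit vectors $u_j\in\mathbb R^k$ and vectors $\theta_j\in\mathbb R^d$, put
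$$\phi(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad x_j=\langle u_j,\phi(w_j)\rangle,\qquad z_j=\langle\theta_j,\phi(y)\rangle.$$

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\delta=1/20$, $\psi_i(t)=\psi(t/\delta-i)$ and $\Psi(t)=\int_{-\infty}^t\psi_1$. Define gates
$$\bar\chi_j=\psi\Big(1-2\sum_{i<j}(1-\psi_4(x_i))\Big),\qquad\chi_j=(1-\psi_2(x_j))\bar\chi_j.$$
For a sufficiently large absolute constant $A$, set
$$f(w,y;\xi)=\frac{\|w\|^2+\|y\|^2}2-A\sum_j\Psi(x_j)-\sum_j\chi_j\Big[\langle\theta_j+\xi_j,\phi(y)\rangle+\psi_1(z_j)(1+x_j)\Big].\tag{12}$$
Here $s\ge1$, and the $\xi_j\sim N(0,s^2I/d)$ are independent, with each replaced by zero if its norm exceeds $2s$. By symmetry, the mean objective is $f=f(\cdot\,;0)$.

**Lemma B.1.** Suppose $0.9\le\|\theta_j\|\le1.1$ for all $j$. There are absolute constants $C_1\ge1\ge c_1>0$ such that:

1. Every sample is $C_1s$-smooth, and its gradient is within $C_1s$ of $\nabla f$.
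2. $f(0)-\min f\le C_1J$.
3. $\|\nabla f\|\ge c_1$ wherever $x_J<1/4$.

*Proof.* On the closed support of $\chi_j$, we have $x_j\le3\delta$ and $x_i\ge4\delta$ for all $i<j$. These supports are pairwise disjoint.

A nonnegative function $g$ on $\mathbb R$ with bounded second derivative satisfies $(g')^2\le2\|g''\|_\infty g$. Taking $g=1-\psi_4$ shows that $\sum_{i<j}\psi_4'(x_i)^2\le C$ on the support of $\bar\chi_j$. Thus $\chi_j$ has bounded gradient and Hessian in $x$, uniformly in $J$.

The map $\phi$ and its first two derivatives are bounded, and the $x_i$ depend on separate blocks. The same bounds therefore hold in $w$. The bracket in (12) has value, gradient and Hessian of size $O(s)$. The remaining terms have a bounded block-diagonal Hessian. This proves (1).

Claim (2) follows from $f(0)=0$, $f\ge-AJ-4$ and coercivity in $(w,y)$.

For (3), we first show that for each fixed $\bar a$ there is $c_1>0$ with
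$$\|v-a\phi'(v)u\|\ge c_1\quad\text{if }\ 1\le a\le\bar a,\quad0.9\le\|u\|\le1.1,\quad\langle u,\phi(v)\rangle\le\tfrac14.\tag{13}$$
Here $\phi'$ is the Jacobian. By rotation, the problem is two-dimensional. Since $\|\phi'\|_{\rm op}\le1$, the claim is immediate for $\|v\|\ge2\bar a$.

By compactness, it remains to exclude a zero. A zero would give $au=(1+\|v\|^2)^{3/2}v$. This forces $\|v\|>1/2$ and hence $\langle u,\phi(v)\rangle>0.9/\sqrt5>1/4$, a contradiction.

Now let $j$ be the first index with $x_j<1/4$. The gradient in block $w_j$ is $w_j-a\phi'(w_j)u_j$. The coefficient $a$ equals $A\psi_1(x_j)$ plus the $x_j$-derivative of the gated sum. That derivative is bounded independently of $A$, and we choose $A$ to exceed this bound by at least one. There are three cases.

- If $x_j\ge2\delta$, then $a\ge1$, and (13) applies.
- If $x_j<2\delta$ and $z_j\ge1/4$, then $\chi_j=1$, $\nabla\chi_j=0$, and all other gates vanish nearby. Hence $a=A\psi_1(x_j)+\psi_1(z_j)\ge1$, and (13) applies.
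- If $x_j<2\delta$ and $z_j<1/4$, the gates are as in the previous case. The $y$-gradient is $y-a'\phi'(y)\theta_j$ with $a'=1+\psi_1'(z_j)(1+x_j)\in[1,C]$, and (13) applies again. ∎

**Lemma B.2.** Let $\theta\sim N(0,I/d)$ and $\xi^{(1)},\xi^{(2)},\ldots\sim N(0,s^2I/d)$ be independent. Suppose a vector $v$ with $\|v\|\le1$ is computed from at most $T_0=\lfloor\delta^2ds^2/16\rfloor$ adaptive scalar linear measurements, each of one vector $\theta+\xi^{(a)}$. Then
$$\Pr(\langle\theta,v\rangle>\delta)\le2e^{-\delta^2d/32}.$$

*Proof.* Orthogonalize each measurement against earlier measurements of the same sample. Every nonredundant observation becomes $\langle\theta,v_t\rangle$ plus fresh $N(0,s^2/d)$ noise, where the unit vector $v_t$ is determined by the past. The posterior is therefore $N(\bar\theta,\Sigma)$, with
$$d\Sigma=\Big(I+s^{-2}\sum_tv_tv_t^\top\Big)^{-1}\preceq I,\qquad\operatorname{tr}(I-d\Sigma)\le T_0/s^2.$$

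Under the prior, $\mathbb Ee^{d\|\theta\|^2/4}=2^{d/2}$. Computing the same expectation through the posterior gives
$$1=\mathbb E\Big[\det(2I-d\Sigma)^{-1/2}e^{\frac d4\bar\theta^\top(I-d\Sigma/2)^{-1}\bar\theta}\Big]\ge e^{-T_0/(2s^2)}\,\mathbb Ee^{d\|\bar\theta\|^2/4}.$$
Markov's inequality yields $\Pr(\|\bar\theta\|>\delta/2)\le e^{-\delta^2d/32}$. Given the observations, $\langle\theta-\bar\theta,v\rangle$ is a centered Gaussian of variance at most $1/d$. It exceeds $\delta/2$ with probability at most $e^{-\delta^2d/8}$. ∎

**Proof of Theorem 5.8.** Set
$$g=\frac{4\varepsilon}{c_1},\quad\lambda=\frac\sigma L,\quad s=\frac\sigma{C_1g},\quad J=\Big\lfloor\frac\Delta{C_1g\lambda}\Big\rfloor,\qquad F(W;\xi)=g\lambda\,f(W/\lambda;\xi).$$
The hypotheses ensure $s\ge1$, $J\ge1$ and $T_0\ge1$. They also ensure that $k$ is at least a large constant times $\log(Ds)$.

Whenever all $\|\theta_j\|$ lie in $[0.9,1.1]$, Lemma B.1 gives Assumptions 5.1–5.3. It also gives $\|\nabla F\|_F\ge4\varepsilon$ wherever $x_J<1/4$. On every such instance, Markov's inequality shows that, with probability at least $1-\frac14-\frac1{16}$, the algorithm stops within $4T$ evaluations and outputs a point with $x_J\ge1/4$.

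Suppose $4T\le JT_0$. Draw the $u_j$ uniformly from the sphere and the $\theta_j$ from $N(0,I/d)$, all independently. Index samples in order of first use.

Simulate the algorithm for $J$ stages of $T_0$ evaluations each. In stage $j$, answer with the rescaled function (12), modified as follows:

- Use untruncated noise.
- Keep the quadratic term and all terms with index below $j$.
- Replace all other terms by $-\bar\chi_j\langle\theta_j+\xi_j,\phi(y)\rangle$.

This answer equals the true one if no noise is truncated, $z_j\le\delta$, and $x_i\le\delta$ for every $i\ge j$.

A simulated query in stage $j$ is independent of $u_j,\dots,u_J$. By the spherical cap bound, each event $x_i>\delta$ with $i\ge j$ has probability at most $e^{-k\delta^2/2}$. The same bound holds for $x_J>\delta$ at the simulated output, since no simulated answer uses $u_J$.

Next, condition on the algorithm's randomness, all $u_i$, and all $\theta_i$ and sample components $\xi_i$ with $i<j$. Earlier stages are then fixed. The answers in stage $j$ are determined by linear measurements of the vectors $\theta_j+\xi_j^{(a)}$. Lemma B.2 bounds the probability of $z_j>\delta$ at each query.

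Finally, each truncation event and each event $\|\theta_j\|\notin[0.9,1.1]$ has probability at most $2e^{-cd}$. Since $k\le d$, the union of all these events has probability at most $CJ^2T_0e^{-ck}$. This is at most $1/10$, because $J\le D$ and $T_0\le Ds^2$.

Outside this union, the instance is valid, the true and simulated runs agree for $JT_0$ evaluations, and any output produced by then has $x_J\le\delta$. The probability of a valid instance and a successful output within $4T$ evaluations is thus at most $1/10$. The earlier estimate makes it at least $\frac9{10}\cdot\frac{11}{16}$, a contradiction. Therefore
$$T>JT_0/4\ge c\,rn\,L\Delta\sigma/\varepsilon^3.\qquad∎$$
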